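\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Claim}{Claim}
\newtheorem{Observation}{Observation}
\newtheorem{Assumption}{Assumption}

\newcommand{\fedavg}{\texttt{FedAvg}}
\newcommand{\dpsgd}{\texttt{DP-SGD}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\tbt}{\tilde{\bm{\theta}}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}

\title{One Local Epoch in Private Federated Learning:\\ A Short Proof and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private federated learning, clients train with DP-SGD and a server averages their models after every $E$ local epochs. Bhaskar, Srivastava, Vummintala, Manwani and Gujar state that $E=1$ is optimal. Their proof bounds the loss gap that opens between private and non-private training in one round, and minimizes this bound over $E$.

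We give a three-sentence proof of a sharper bound under the same assumption. A second short argument shows that $E=1$ uniquely minimizes the worst-case one-round gap itself. The theorem is also asserted in a broader sense, namely that $E=1$ gives the best final model for a fixed total number of epochs. We do not prove that assertion, because it is false. Already for one-dimensional logistic regression, and at every positive noise level, $E=1$ can be the worst of all schedules.
\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy $\cdot$ Federated Learning $\cdot$ Local Epochs

\section{Introduction}

\emph{Federated Learning} (FL)~\cite{mcmahan} lets several clients fit one model without pooling their data. Each client trains for some \emph{local epochs}, and a server ends the \emph{global round} by averaging the resulting models (\fedavg). A client with sensitive records, such as a hospital, must also protect the model that it uploads. It can do so by training with \dpsgd~\cite{abadi}, which clips gradients and adds Gaussian noise. Following Bhaskar et al.~\cite{bhaskar}, we call this combination \textbf{PFL}.

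At a given noise level, the privacy budget limits the total number $T$ of epochs but leaves open how to group them into rounds. The main result of~\cite{bhaskar}, their Theorem~2, calls one epoch per round performance optimal. The statement does not define this term, and their paper uses it in two senses.

The first sense concerns \emph{one round}. Their Appendix~A defines the performance degradation $\Delta(E)$ as the expected absolute loss gap between \dpsgd\ and SGD after $E$ local epochs from a common start. It proves, in the notation of Section~\ref{sec:prelim}, that
\begin{equation}\label{eq:source}
\Delta(E)\le \beta E\left(\alpha C+\alpha_1C_1+\frac{\sqrt2\,\alpha\sigma C}{L}\,\frac{\Gamma(\frac{N+1}{2})}{\Gamma(\frac N2)}\right),
\end{equation}
and ends by noting that the right side is least at $E=1$.

The second sense concerns \emph{the whole run}. Their main text asserts that, for fixed $T$, averaging after every epoch always gives a better model than any other schedule. This does not follow from~\eqref{eq:source}, since shorter rounds are also more numerous.

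We give a simpler proof of the theorem in the first sense, strengthen it, and refute it in the second sense.

\subsection*{Our Contributions.}
\begin{itemize}
\item We prove~\eqref{eq:source} in three sentences, with no extra hypothesis and with $\sqrt E$ in place of $E$ in the noise term (Theorem~\ref{thm:main}).
\item We pass from minimizing a bound to actual optimality: $E=1$ is the unique minimizer of the worst case of $\Delta(E)$ (Theorem~\ref{thm:minimax}).
\item We show that for fixed $T$, one epoch per round need not be optimal, either on a given instance (Theorem~\ref{thm:counter}) or in the worst case (Claim~\ref{claim:worst}).
\end{itemize}
The proof of Theorem~\ref{thm:main} alone replaces Appendix~A of~\cite{bhaskar}. The other results determine how far its conclusion extends.

\section{Related Work}

\begin{table}[htbp]
\centering
\caption{Senses in which $E=1$ might be optimal for Lipschitz losses}
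\label{tab:senses}
\begin{tabular}{ll|ll}
\toprule
Horizon & Quantity minimized & Status & Reference\\
\midrule
One round & Upper bound on degradation & True & \cite{bhaskar}; Theorem~\ref{thm:main}\\
One round & Worst-case degradation & True & Theorem~\ref{thm:minimax}\\
One round & Degradation on each instance & False & Observation~\ref{obs:hinge}\\
Fixed $T$ & Degradation on each instance & False & Theorem~\ref{thm:counter}\\
Fixed $T$ & Worst-case degradation & False & Claim~\ref{claim:worst}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:senses} places our results next to that of~\cite{bhaskar}, which is the closest work and contains the only earlier proof of~\eqref{eq:source} known to us.

\paragraph{Local Epochs in Private Federated Learning} The setting, the degradation measure, and the idea of controlling it through the Lipschitz property and clipping all come from~\cite{bhaskar}. Earlier, Ling et al.~\cite[Lemma~1]{ling} found that one local step minimizes a different upper bound, a convergence bound that requires smoothness and strong convexity. Hou et al.~\cite{hou} add noise once per round instead of once per step, and find a nontrivial optimal number of local steps.

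\paragraph{Frequency of Averaging in Local SGD} Frequent averaging need not help on quadratic objectives~\cite{zhang,woodworth}, and local steps can reduce the number of rounds needed for logistic regression~\cite{crawshaw}. Our logistic counterexample rests on a known effect: noise in the local iterates shifts the expected gradient. Glasgow et al.~\cite{glasgow} study this as iterate bias, and Gu et al.~\cite{gu} use a related drift to explain the generalization of local SGD. Tracking the mean of the clients between aggregations is also standard~\cite{stich}. Our proofs use no theorem from these papers.

\section{Preliminaries}\label{sec:prelim}

A model $\bt\in\mathbb{R}^N$ has loss $\mathcal{L}(\bt;z)\ge0$ on an example $z=(\mathbf{x},y)$. Its risk $\mathcal{R}(\bt,D)$ is its average loss on a dataset $D$. Norms are Euclidean. We make the same assumption as~\cite{bhaskar}.

\begin{Assumption}[Lipschitz Loss]\label{ass:lip}
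For every $z$, the function $\mathcal{L}(\cdot\,;z)$ is $\beta$-Lipschitz.
\end{Assumption}

Thus every risk is $\beta$-Lipschitz and every gradient has norm at most $\beta$. Where the loss is not differentiable, $\nabla\mathcal{L}$ denotes a fixed measurable choice of a vector of norm at most $\beta$.

\subsection{Federated Learning}

There are $k$ clients, and client $i$ holds an i.i.d.\ sample $D_i$ from a distribution $\mathcal{D}$. All clients start at $\bt^0$. A \emph{schedule} is a list $(E_1,\dots,E_R)$ of positive integers with sum $T$. In round $r$ each client trains for $E_r$ epochs, and then all client models are replaced by their mean. As in Algorithm~1 and Appendix~A of~\cite{bhaskar}, an epoch is one mini-batch update. An \emph{instance} consists of a loss satisfying Assumption~\ref{ass:lip}, a distribution $\mathcal{D}$ and a starting point $\bt^0$.

\subsection{Differentially Private Stochastic Gradient Descent (DP-SGD)}

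In epoch $t$, a client draws a mini-batch $B^t$ of size $L$ from its data. With $\clip_C(\mathbf{g})=\mathbf{g}/\max(1,\|\mathbf{g}\|/C)$, the non-private and private updates are
\begin{align*}
\text{SGD:}\quad &\bt^{t}=\bt^{t-1}-\frac{\alpha_1}{L}\sum_{z\in B^t}\nabla\mathcal{L}(\bt^{t-1};z),\\
\text{\dpsgd:}\quad &\tbt^{t}=\tbt^{t-1}-\frac{\alpha}{L}\sum_{z\in B^t}\clip_C\!\big(\nabla\mathcal{L}(\tbt^{t-1};z)\big)+\bx^t .
\end{align*}
Here $\bx^t\sim\mathcal{N}(\mathbf{0},s^2\mathbf{I})$ with $s=\alpha\sigma C/L$. The noise vectors are independent of one another, of the data and of the mini-batches. The parameters $\alpha,\alpha_1,\beta,C,\sigma$ are positive. The privacy budget enters only through $\sigma$, which PFL sets to the same value for all schedules with the same $T$.

We call the term containing the sum the \emph{gradient move}. Its length is at most $\alpha C$ for \dpsgd\ and at most $\alpha_1C_1$ for SGD, where $C_1$ is any bound on the norms of the gradients that SGD uses. In~\cite{bhaskar}, $C_1$ is a clipping threshold too large to be reached; $C_1=\beta$ is always valid.

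Let $\mu_N$ be the expected norm of a standard Gaussian vector in $\mathbb{R}^N$. Its value is $\sqrt2\,\Gamma(\frac{N+1}2)/\Gamma(\frac N2)$, so the last summand in~\eqref{eq:source} is $s\mu_N$.

\section{Analysis of Local Epochs in PFL}

Throughout, we compare a private and a non-private run with the same start, data and mini-batches, as in~\cite{bhaskar}. We treat one round first and the whole run afterwards.

\subsection{Effect of local epochs on one round}

\begin{Definition}[Degradation~\cite{bhaskar}]
For client $i$, with $\tbt^0=\bt^0$, let
$\Delta(E)=\Ex\big|\mathcal{R}(\tbt^E,D_i)-\mathcal{R}(\bt^E,D_i)\big|$.
\end{Definition}

\begin{Theorem}\label{thm:main}
For every instance and every $E\ge1$,
\begin{equation}\label{eq:main}
\Delta(E)\le\beta\Big(E(\alpha C+\alpha_1C_1)+\sqrt{E}\,s\mu_N\Big).
\end{equation}
In particular~\eqref{eq:source} holds, as $\sqrt E\le E$. Both bounds increase with $E$ and so are least at $E=1$.
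\end{Theorem}

\begin{proof}
The total noise $\bx=\bx^1+\dots+\bx^E$ has law $\mathcal{N}(\mathbf{0},Es^2\mathbf{I})$, so $\Ex\|\bx\|=\sqrt E\,s\mu_N$. The points $\tbt^E-\bx$ and $\bt^E$ are reached from $\bt^0$ by $E$ gradient moves each, of lengths at most $\alpha C$ and $\alpha_1C_1$ respectively, so
\[
\|\tbt^E-\bt^E\|\le E(\alpha C+\alpha_1C_1)+\|\bx\|.
\]
Since the risk is $\beta$-Lipschitz, multiplying by $\beta$ and taking expectations gives~\eqref{eq:main}.
\end{proof}

\paragraph{Comparison with the Earlier Proof.} The proof in~\cite{bhaskar} is also elementary and also rests on the triangle inequality. It expands both recursions, pairs their mini-batches, subtracts the clipped gradients example by example, and estimates each noise vector separately. Measuring both runs from their common start removes the pairing and the termwise subtraction. Indeed, the proof above never uses that the mini-batches agree. Summing the noise before taking its norm leaves one Gaussian vector to estimate and gives the factor $\sqrt E$.

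\subsection{Worst-case optimality of one local epoch}

\paragraph{Motivation.} The minimizer of an upper bound need not minimize the quantity being bounded. We therefore consider the best possible bound. Fix $N,\beta,\alpha,\alpha_1,C,L,\sigma$, and let $\Delta^*(E)$ be the supremum of $\Delta(E)$ over all instances. It is finite by Theorem~\ref{thm:main}.

Our lower bounds use the two losses $\pm\beta\|\bt\|$, which ignore the data. The negative one needs a justification.

\begin{Observation}\label{obs:cone}
The loss $-\beta\|\bt\|$, started at the origin and given gradient $\mathbf{0}$ there, has degradation at most the supremum over instances.
\end{Observation}

\begin{proof}
The losses $\ell_M(\bt)=\beta M\exp\big(-\sqrt{\|\bt\|^2+M^{-2}}/M\big)$ are positive, smooth and $\beta$-Lipschitz, with $\nabla\ell_M(\mathbf{0})=\mathbf{0}$. As $M\to\infty$, we have $\ell_M(\bt)-\ell_M(\mathbf{0})\to-\beta\|\bt\|$ locally uniformly, and the gradients converge locally uniformly away from the origin. SGD stays at the origin, and the private iterates after the start are almost surely nonzero. Hence, with the same noise, the runs and their loss gaps converge almost surely. Apply Fatou's lemma.
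\end{proof}

\begin{Theorem}\label{thm:minimax}
For all values of the parameters and every $E\ge2$, we have $\Delta^*(1)<\Delta^*(E)$.
\end{Theorem}

\begin{proof}
Put $a=\alpha\min(C,\beta)$, $b=\alpha_1\beta$ and $d=\max(a,b-a)$. For a unit vector $\mathbf{e}$, let $h(r)=\Ex\|r\mathbf{e}+\bx^1\|$. This function is convex and does not depend on $\mathbf{e}$. For $r\ge0$, symmetry of the noise gives
\[
h(r)=\tfrac12\Ex\big(\|\bx^1+r\mathbf{e}\|+\|\bx^1-r\mathbf{e}\|\big)\ge\Ex\max(\|\bx^1\|,r).
\]
So $h(r)\ge r$, and $h(r)>h(0)$ for $r>0$. By convexity, $h$ is strictly increasing on $[0,\infty)$.\footnote{Monotonicity of $h$ is a classical fact, and also follows from Anderson's inequality~\cite{anderson}.} We show that $\Delta^*(1)\le\beta h(d)<\Delta^*(E)$.

\emph{One epoch.} Both runs use the same gradients. A gradient of norm $\gamma\in[0,\beta]$ contributes a vector of length $|\alpha_1\gamma-\alpha\min(\gamma,C)|/L$ to the difference of their gradient moves. The expression inside the absolute value is at least $-a$. It is convex in $\gamma$ with end values $0$ and $b-a$, so it is at most $d$. The two moves therefore differ by at most $d$, and $\Delta^*(1)\le\beta h(d)$.

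\emph{Several epochs.} Let $\bv^t=\tbt^t-\bx^t$, which is independent of $\bx^t$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Ex\|\tbt^t\|=\Ex\,h(\|\bv^t\|)\ge h(\Ex\|\bv^t\|)\ge\Ex\|\bv^t\|.
\end{equation}
So adding noise never decreases the expected norm.
\begin{itemize}
\item If $d=b-a$, take the loss $\beta\|\bt\|$ and $\|\bt^0\|=Eb$. SGD ends at the origin. Each private gradient move lowers the norm by at most $a$, so $\Ex\|\bv^E\|\ge E(b-a)>d$.
\item If $d=a$, take the loss of Observation~\ref{obs:cone}. SGD stays at the origin. Each private gradient move after the first almost surely raises the norm by $a$, so $\Ex\|\bv^E\|\ge s\mu_N+(E-1)a>d$.
\end{itemize}
In both cases~\eqref{eq:jensen} gives $\Delta^*(E)\ge\beta\,\Ex\|\tbt^E\|\ge\beta h(\Ex\|\bv^E\|)>\beta h(d)$.
\end{proof}

The supremum in Theorem~\ref{thm:minimax} cannot be dropped.

\begin{Observation}\label{obs:hinge}
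There are parameters and an instance with $\Delta(2)<\Delta(1)$.
\end{Observation}

\begin{proof}
Take $N=\beta=C=\alpha=\alpha_1=1$, the loss $\max(0,-\theta)$ and $\theta^0=-\frac32$. Then $\Delta(1)=\Ex|\min(\xi^1,\frac12)|$. Put $S=|\xi^1|+|\xi^2|$. After two epochs SGD has loss $0$, while the private loss is $0$ if $S<\frac12$ and at most $2S$ otherwise. As $s\to0$, it follows that $\Delta(1)/s\to\mu_1>0$ and $\Delta(2)/s\to0$.
\end{proof}

\subsection{Effect of the schedule on the final model}

\paragraph{Motivation.} Now fix $T$, and let $\tbt_{\out}$ and $\bt_{\out}$ be the final server models of the private and non-private runs under a given schedule. With $D$ the pooled data, there are three natural costs:
\begin{equation}\label{eq:costs}
\Delta_{\out}=\Ex\big|\mathcal{R}(\tbt_{\out},D)-\mathcal{R}(\bt_{\out},D)\big|,\qquad
\Ex\|\tbt_{\out}-\bt_{\out}\|,\qquad
\Ex\,\mathcal{R}(\tbt_{\out},D).
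\end{equation}
The first is the degradation of the whole run. The second, in the $\ell_1$ norm, is the criterion named in the introduction of~\cite{bhaskar}; the norms agree in our example, where $N=1$. The third is the expected risk itself.

Aggregation does not change the mean of the client models. The proof of Theorem~\ref{thm:main}, applied to this mean, gives
\[
\Delta_{\out}\le\beta\big(T(\alpha C+\alpha_1C_1)+\sqrt{T/k}\,s\mu_N\big)
\]
for every schedule. The bound thus favors no schedule once $T$ is fixed. The actual costs can favor the least frequent averaging.

Consider logistic regression with the cross-entropy loss $\log(1+e^{-yx\theta})$, where $y$ is uniform on $\{-1,1\}$ and $x=y$. Every example then has the loss
\begin{equation}\label{eq:logistic}
\ell(\theta)=\log(1+e^{-\theta}),\qquad\theta\in\mathbb{R},
\end{equation}
which is positive, smooth, convex and $1$-Lipschitz.

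\begin{Theorem}\label{thm:counter}
Fix any $k\ge2$, $T\ge2$, $\sigma>0$, $L\ge1$, $C\ge1$ and $\alpha=\alpha_1>0$. For the loss~\eqref{eq:logistic} and all sufficiently large $\theta^0$, each cost in~\eqref{eq:costs} is uniquely maximized by the schedule $(1,\dots,1)$ and uniquely minimized by the schedule $(T)$.
\end{Theorem}

The proof is in Appendix~\ref{app:counter}, and its idea is as follows. For large $\theta$ the gradient move is close to $\alpha e^{-\theta}$, a convex function. Clients that have spread apart therefore make a larger average move than clients sitting at their mean. The extra movement is greatest when noise has pushed the mean toward higher loss, so it corrects part of the damage. Averaging removes the spread, and the correction with it.

Passing to the worst case does not restore the assertion. The following claim is proved in Appendix~\ref{app:worst}.

\begin{Claim}\label{claim:worst}
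Let $k\ge2$, $T=2$, $N=\beta=C=1$, $\alpha_1=\alpha$ and $\sigma=L/\alpha$. For all sufficiently small $\alpha$, the supremum of $\Delta_{\out}$ over instances is strictly larger for the schedule $(1,1)$ than for the schedule $(2)$.
\end{Claim}

\section{Conclusion}

The one-round theorem of Bhaskar et al.\ follows from bounding how far each run moves from the common start, and one local epoch is the unique worst-case optimum for a single round. For a fixed total number of epochs, the Lipschitz assumption does not make one local epoch optimal. Our counterexamples give strict but possibly small gaps, and they do not dispute the large gains from frequent averaging that~\cite{bhaskar} measures on convolutional networks. A proof of those gains would need further hypotheses on the loss or the initialization.

\appendix

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Put $\lambda=e^{-\theta^0}$ and fix a schedule. We expand the costs as $\lambda\to0$. Clipping is inactive because $C\ge1$, so the gradient move at $\theta^0+u$ is $\alpha\lambda/(\lambda+e^u)$.

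\paragraph{The two runs.} Let $\xi_i^t$ be the noise of client $i$ in epoch $t$, let $\bar\xi^t$ be its mean over the clients, and put $W_t=\bar\xi^1+\dots+\bar\xi^t$. Let $\theta^0+u_i^t$ be the private model of client $i$ after $t$ epochs, taken after the averaging if a round ends at $t$. Define $w_i^t$ in the same way with all gradient moves deleted.

Gradient moves are positive, so $u_i^t\ge w_i^t$. The next move is therefore at most $\alpha\lambda e^{-w_i^t}$, and hence $u_i^t\to w_i^t$ as $\lambda\to0$. Averaging preserves the mean over the clients, so $\tilde\theta_{\out}=\theta^0+W_T+\lambda A_\lambda$, where
\[
0\le A_\lambda=\frac{\alpha}{k}\sum_{t=0}^{T-1}\sum_{i=1}^k\frac1{\lambda+e^{u_i^t}}\;\le\;A:=\frac{\alpha}{k}\sum_{t=0}^{T-1}\sum_{i=1}^k e^{-w_i^t},\qquad A_\lambda\to A .
\]
In the non-private run all clients coincide. Thus $\theta_{\out}=\theta^0+p_\lambda$ for a number $p_\lambda\in[0,\alpha T\lambda]$ that does not depend on the schedule.

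\paragraph{The three costs.} Let $f_\lambda(u)=\ell(\theta^0+u)/\lambda$, so that $f_\lambda'(u)=-1/(\lambda+e^u)$. After dividing the first and third costs by $\lambda$, each cost has the form $\Ex\,\phi_\lambda(W_T+\lambda A_\lambda)$:
\[
\begin{array}{l|l|l}
\text{cost}&\phi_\lambda(u)&\psi(u)=\lim_{\lambda\to0}\phi_\lambda'(u)\\ \hline
\text{degradation}&|f_\lambda(u)-f_\lambda(p_\lambda)|&\sgn(u)\,e^{-u}\\
\text{distance}&|u-p_\lambda|&\sgn(u)\\
\text{risk}&f_\lambda(u)&-e^{-u}
\end{array}
\]
The limits are locally uniform on $\mathbb{R}\setminus\{0\}$, and $W_T\neq0$ almost surely. Each $\phi_\lambda$ is $(1+e^{-W_T})$-Lipschitz on $[W_T,\infty)$. The variable $(1+e^{-W_T})A$ is integrable, being a finite linear combination of exponentials of Gaussians. Dominated convergence gives
\begin{equation}\label{eq:expansion}
\Ex\,\phi_\lambda(W_T+\lambda A_\lambda)=\Ex\,\phi_\lambda(W_T)+\lambda\,\Ex[\psi(W_T)A]+o(\lambda).
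\end{equation}
The first term on the right does not depend on the schedule.

\paragraph{Dependence on the schedule.} At time $t$, let $\tau_t$ be the number of epochs since the latest averaging, or since the start if there has been none. Then
\[
w_i^t-W_t=\sum_{j=t-\tau_t+1}^{t}(\xi_i^j-\bar\xi^j).
\]
This centered Gaussian has variance $\tau_ts^2(1-1/k)$. It is jointly Gaussian with $(W_1,\dots,W_T)$ and uncorrelated with that vector, hence independent of it. Therefore
\begin{equation}\label{eq:coefficient}
\Ex[\psi(W_T)A]=\alpha\sum_{t=0}^{T-1}c_t\,\rho^{\tau_t},\qquad c_t=\Ex[\psi(W_T)e^{-W_t}],\qquad\rho=e^{s^2(1-1/k)/2}>1 .
\end{equation}

We claim that $c_t<0$ for $t\ge1$. For the risk this holds because $\psi<0$. For the other two costs, $c_t=\Ex[\sgn(W_T)e^{-G}]$ with $G=W_t+W_T$ or $G=W_t$. In both cases $\Cov(W_T,G)>0$. Weighting the Gaussian law by $e^{-G}$ shifts the mean of $W_T$ by $-\Cov(W_T,G)$, as one sees by completing the square. So
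\[
c_t=\Ex[e^{-G}]\;\Ex\,\sgn\big(W_T-\Cov(W_T,G)\big)<0 .
\]

Finally, $0\le\tau_t\le t$. Only the schedule $(1,\dots,1)$ has $\tau_t=0$ for all $t<T$, and only the schedule $(T)$ has $\tau_t=t$ for all $t<T$. They are therefore the unique maximizer and the unique minimizer of~\eqref{eq:coefficient}. There are finitely many schedules, so~\eqref{eq:expansion} proves the theorem for all small $\lambda$. \qed

\section{Proof of Claim~\ref{claim:worst}}\label{app:worst}

Here $s=1$ for every $\alpha$. Let $\xi_1,\dots,\xi_k$ be the clients' noises in the first epoch, $\bar\xi$ their mean, and $\zeta$ the mean noise in the second epoch. The function $H(x)=\Ex|x+\zeta|$ is even and convex. Its derivative $H'(x)=\Ex\,\sgn(x+\zeta)$ has the sign of $x$, and $H''$ is bounded. Put $Y=H'(\bar\xi)$, so that $\Ex Y=0$.

\paragraph{Schedule $(1,1)$.} Take the loss $-|\theta|$ started at $0$. The proof of Observation~\ref{obs:cone} applies unchanged to $\Delta_{\out}$. The non-private output is $0$ and the private output is $\bar\xi+\alpha\sgn(\bar\xi)+\zeta$. By convexity, the supremum of $\Delta_{\out}$ is at least
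\[
\Ex\,H(|\bar\xi|+\alpha)\ge\Ex\,H(\bar\xi)+\alpha\,\Ex|Y| .
\]

\paragraph{Schedule $(2)$.} Take any instance and condition on the data and the mini-batches. The first gradient moves of the two runs agree, since $C=\beta$ and $\alpha=\alpha_1$. The second private move of client $i$ depends on the noise only through $\xi_i$. Hence
\[
\tilde\theta_{\out}-\theta_{\out}=\bar\xi+\zeta+\alpha\Big(c+\frac1k\sum_{i=1}^kg_i(\xi_i)\Big)
\]
for a constant $c$ and functions $g_i$, all bounded by $1$ in absolute value. We have $\Ex[Yc]=0$ and, by symmetry among the $\xi_i$, $\Ex[Yg_i(\xi_i)]\le\Ex\big|\Ex[Y\mid\xi_1]\big|$. Integrating out $\zeta$ and applying Taylor's formula to $H$ at $\bar\xi$ gives, for every instance,
\[
\Delta_{\out}\le\Ex|\tilde\theta_{\out}-\theta_{\out}|\le\Ex\,H(\bar\xi)+\alpha\,\Ex\big|\Ex[Y\mid\xi_1]\big|+2\alpha^2\sup H'' .
\]

Since $k\ge2$, the variable $Y$ takes both signs with positive probability given $\xi_1$. So $\Ex\big|\Ex[Y\mid\xi_1]\big|<\Ex|Y|$. Neither side depends on $\alpha$, so for small $\alpha$ the upper bound for $(2)$ is strictly below the lower bound for $(1,1)$. \qed

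\end{document}
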